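# Universality of Predictive Deep Sets from One Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Deep Sets summarize a labeled dataset by the function reached after finitely many steps of kernel gradient descent. Hämäläinen, Katt and Kaski (2026) showed that every continuous, permutation-invariant prediction map can be computed from this function and the input locations. Their proof solves the descent in closed form, inverts the resulting matrix, and pastes homeomorphisms across set sizes. We give a proof without these steps. A label is the sum of its fit and its residual, and descent shrinks differences between residuals, so the fit retains a definite share of any change in the labels. One triangle inequality expresses this, and shows at once that the decoder is well defined and continuous. The argument also covers smooth, strongly convex losses of the residual.

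## 1 INTRODUCTION

A prediction map turns a labeled dataset and a query into a distribution over targets. Models of such maps usually encode the dataset first and predict from the encoding. This raises the question of whether the encoder discards anything that a prediction might need.

Hämäläinen et al. (2026) answer the question for *Predictive Deep Sets* (PDS), whose encoder runs gradient descent on the mean squared error (MSE) in a reproducing kernel Hilbert space (RKHS). Their Proposition 3 states that every continuous, permutation-invariant prediction map factors through this encoder and a continuous decoder. To our knowledge, theirs is the only earlier proof.

We show that the encoder never has to be computed explicitly. It is enough that each step brings two residuals closer together. Our contributions are:

- We prove the full proposition from a single inequality, with no closed form, matrix inverse or pasting lemma.
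- We obtain the decoder on the whole domain named in the proposition, including arguments that the encoder never produces.
- We carry the proof over to smooth, strongly convex losses of the residual, confirming for this class an extension that the original authors anticipated.

## 2 BACKGROUND

We fix notation for prediction maps (Section 2.1) and kernels (Section 2.2).

### 2.1 Prediction Maps

Inputs lie in a metric space $\mathcal X$ and labels in $\mathbb R^d$. Let $2^{\mathcal X}$ be the space of lists $X=(x_1,\dots,x_n)$ of distinct inputs with $1\le n\le N$. It is topologized as a disjoint union over $n$, so continuity is checked one size at a time. A *dataset* is a pair $Z=(X,Y)$ with $X\in2^{\mathcal X}$ and $Y\in\mathbb R^{n\times d}$. A permutation $\sigma$ acts by $\sigma Z=(\sigma X,\sigma Y)$. We write $\|\cdot\|$ for the Frobenius norm.

Queries $Q$ lie in a metric space $2^{\mathcal Q}$. The space $\mathcal P(2^{\mathcal T})$ of distributions over targets $T$ carries a topology inherited from a locally convex space of signed measures, such as the weak or total variation topology. A *prediction map* assigns a distribution $\pi(T;Q,Z)$ to each query and dataset.

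### 2.2 Kernels

Let $k$ be a continuous, positive definite kernel on $\mathcal X$. As in the original proof, positive definiteness is strict: $K_X=[k(x_i,x_j)]_{ij}$ has positive eigenvalues for every $X\in2^{\mathcal X}$. Let $\mathcal H_k$ be the Hilbert space of functions $h:\mathcal X\to\mathbb R^d$ whose coordinates lie in the RKHS of $k$. The matrix with rows $h(x_i)$ is denoted by $h(X)$.

## 3 UNIVERSALITY OF PREDICTIVE DEEP SETS

Section 3.1 defines the admissible datasets and the encoder. Section 3.2 states the result.

### 3.1 Datasets and Their Representations

**Definition 1 (Functional set space).** *A functional set space $2^{\mathcal Z}$ is a nonempty, closed family of datasets that is preserved by permutations.*

Hämäläinen et al. also require the labels to be noisy values of a bounded continuous function. We do not need this requirement.

**Definition 2 (Encoder).** *Fix a step size $\eta>0$, a finite number of steps $M\ge1$, and a starting point $h^{(0)}\in\mathcal H_k$ independent of $Y$. For any dataset $Z$, set $r(Z)=h^{(M)}$, where*

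$$
h^{(m+1)}=h^{(m)}+\frac{\eta}{n}\sum_{i=1}^n k(\cdot,x_i)\big(y_i-h^{(m)}(x_i)\big). \tag{1}
$$

This is RKHS gradient descent on $\frac1{2n}\sum_i\|y_i-h(x_i)\|^2$. We allow $h^{(0)}$ to depend on $X$, provided the dependence is continuous and permutation invariant.

### 3.2 The Representation Theorem

**Proposition 3 (Hämäläinen et al., 2026).** *Let $2^{\mathcal Z}$ be a functional set space, and suppose that $\eta\le n/\lambda_{\max}(K_X)$ for all $(X,Y)\in2^{\mathcal Z}$. A continuous map $\pi:2^{\mathcal Z}\times2^{\mathcal Q}\to\mathcal P(2^{\mathcal T})$ is permutation invariant in $Z$ exactly when*

$$
\pi(T;Q,Z)=\rho\big(T;Q,X,r(Z)\big) \tag{2}
$$

*for some continuous $\rho:2^{\mathcal Q}\times2^{\mathcal X}\times\mathcal H_k\to\mathcal P(2^{\mathcal T})$ that is permutation invariant in $X$.*

The step-size condition includes the range $\eta<n/\lambda_{\max}(K_X)$ of the original proof.

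The complete proof is in Appendix A.1. It compares two runs of Eqn. 1 with the same inputs and different labels. Their residuals start as far apart as the labels and end closer together, so the fits must account for the rest. The fit therefore determines the labels continuously, and the decoder applies $\pi$ to those labels.

**Remark (Domain of the decoder).** The original proof defines $\rho$ at $(X,h)$ only when $h$ agrees on $X$ with the encoding of some $(X,Y)\in2^{\mathcal Z}$. We reach the same conclusion without citing any result. A separate last paragraph fills in the unused values of $\rho$ by a classical extension theorem.

**Remark (Other losses).** Proposition 3 also holds for gradient descent on $\frac1n\sum_i\ell(y_i-h(x_i))$, where $\ell$ is $\mu$-strongly convex with $\beta$-Lipschitz gradient and $\eta\le n/(\beta\lambda_{\max}(K_X))$. Only the one-step estimate changes; see Appendix A.2.

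## 4 RELATED WORK

**The original proof.** Hämäläinen et al. (2026) follow the embedding strategy of Zaheer et al. (2017) and Gordon et al. (2019). With $A=I-\frac\eta nK_X$, they proceed in four steps:

1. Derive $h^{(M)}(X)=A^Mh^{(0)}(X)+(I-A^M)Y$ by induction.
2. Show that $I-A^M$ is invertible, and deduce injectivity.
3. Solve for $Y$ to obtain continuity of the inverse.
4. Join the different set sizes by an argument deferred to Lemma 3 of Gordon et al. (2019).

Our Eqn. 3 replaces steps 1–3. Step 4 is unnecessary in either proof, because the decoder receives $X$ and hence knows $n$. We retain their sufficiency argument, the one-step matrix $A$, and the plan of recovering the dataset before applying $\pi$.

**Contractions.** The residual recursion is that of the Landweber (1951) iteration, and is standard in the analysis of early stopping (Raskutti et al., 2014). The triangle-inequality estimate for the identity minus a contraction is also classical. It appears in the usual proof of the inverse function theorem, and Behrmann et al. (2019, Lemma 2) use it for invertible residual networks. We apply it to the map from labels to fits, in a form that also controls the dependence on $X$. The change of norm in Appendix A.2 is the one that Wei et al. (2017) use for kernel boosting.

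**Information retained by encoders.** Finn and Levine (2018) prove a universality result for a gradient step on a suitably constructed deep network. Barzilai et al. (2025) recover training inputs from queries to a kernel predictor. Young (2026) compares the capacities of neural process architectures, including the injectivity of convolutional encodings. These results concern other models or questions and do not give Proposition 3.

## 5 DISCUSSION

**Summary.** The universality of PDS follows from the contraction of residuals and the identity *label = fit + residual*. The original argument is also elementary, but it depends on an explicit formula for the iterates. Removing that formula shortens the proof and admits nonlinear updates.

**Limitations.** Like the original proposition, ours concerns plain gradient descent. It does not cover the learned corrections or the label-dependent initialization of the implemented architecture. The constant in Eqn. 3 deteriorates as inputs approach one another, and repeated inputs must be excluded: $[(x,1),(x,-1)]$ and $[(x,0),(x,0)]$ have the same encoding.

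**Impact.** The proof gives a test for other continuous, permutation-invariant encoders. It suffices that the final residual be a contraction as a function of the labels, with a rate that is continuous in $X$.

## References

D. Barzilai, Y. Margalit, E. Gronich, G. Yehudai, M. Galun, and R. Basri. Querying kernel methods suffices for reconstructing their training data. arXiv:2505.19019, 2025.

J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen. Invertible residual networks. In *ICML*, 2019.

J. Dugundji. An extension of Tietze's theorem. *Pacific Journal of Mathematics*, 1(3):353–367, 1951.

C. Finn and S. Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. In *ICLR*, 2018.

J. Gordon, W. P. Bruinsma, A. Y. K. Foong, J. Requeima, Y. Dubois, and R. E. Turner. Convolutional conditional neural processes. arXiv:1910.13556, 2019.

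A. Hämäläinen, S. Katt, and S. Kaski. Predictive Deep Sets. In *AISTATS*, PMLR 300:4915–4923, 2026.

L. Landweber. An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics*, 73(3):615–624, 1951.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *Journal of Machine Learning Research*, 15:335–366, 2014.

Y. Wei, F. Yang, and M. J. Wainwright. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. arXiv:1707.01543, 2017.

R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. J. Smola. Deep sets. In *NeurIPS*, 2017.

## A PROOFS

### A.1 Proof of Proposition 3

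**Setting.** The map $x\mapsto k(\cdot,x)$ is continuous, since the squared RKHS distance between $k(\cdot,x)$ and $k(\cdot,x')$ is $k(x,x)-2k(x,x')+k(x',x')$. By the reproducing property, $(X,h)\mapsto h(X)$ is continuous. Hence $r$ is continuous, being a finite composition of the steps in Eqn. 1.

Call $(X,h)$ a *code* of $Z=(X,Y)\in2^{\mathcal Z}$ if $h$ agrees with $r(Z)$ on $X$. Put $c_X=\eta\lambda_{\min}(K_X)/n$, a positive continuous function on $2^{\mathcal X}$.

**Sufficiency.** The sum in Eqn. 1 does not depend on the order of the data, so $r(\sigma Z)=r(Z)$. Thus Eqn. 2 with an invariant $\rho$ makes $\pi$ invariant.

**Necessity.** Let $(X,h)$ be a code of $(X,Y)$, and let $Y'\in\mathbb R^{n\times d}$ be arbitrary. Run Eqn. 1 on both $(X,Y)$ and $(X,Y')$. The runs share $h^{(0)}$, so their residuals (labels minus current values on $X$) initially differ by $Y-Y'$. Each step multiplies both residuals by the symmetric matrix $I-\frac\eta nK_X$, whose eigenvalues lie in $[0,1-c_X]$. Since $M\ge1$ and each label is its final fit plus its final residual,

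$$
\|Y-Y'\|\le\|h(X)-r(X,Y')(X)\|+(1-c_X)\|Y-Y'\|,
$$

that is,

$$
\|Y-Y'\|\le\frac{\|h(X)-r(X,Y')(X)\|}{c_X}. \tag{3}
$$

Now let $(X',h')$ be a code of a dataset $(X',Y')$ of size $n$. For this $Y'$, the right side of Eqn. 3 is a continuous function of $(X,h)$ that vanishes at $(X',h')$. Taking $(X,h)=(X',h')$ shows that a code determines its labels, which we denote by $Y(X,h)$. Letting $(X,h)\to(X',h')$ through codes shows that $Y(X,h)$ is continuous.

Given a continuous, invariant $\pi$, define on codes

$$
\rho(T;Q,X,h)=\pi\big(T;Q,(X,Y(X,h))\big).
$$

This map is continuous. It satisfies Eqn. 2 because $(X,r(Z))$ is a code of $Z$. It is invariant because $(\sigma X,h)$ is a code of $\sigma Z$ whenever $(X,h)$ is a code of $Z$.

**Unused values of the decoder.** It remains to define $\rho$ at pairs that are not codes, none of which occurs in Eqn. 2. We use the following form of Tietze's theorem (Dugundji, 1951, Theorem 4.1): *a continuous map from a nonempty closed subset of a metric space into a convex subset $C$ of a locally convex space extends to a continuous map from the whole space into $C$.*

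The codes form a closed set. Indeed, if codes $(X_j,h_j)$ converge to $(X,h)$, their labels are bounded by Eqn. 3 with $Y'=0$. A subsequence of the labels converges to some $Y$. Then $(X,Y)\in2^{\mathcal Z}$ by closedness, and $h(X)=r(X,Y)(X)$ by continuity.

We may therefore extend $\rho$ continuously to $2^{\mathcal Q}\times2^{\mathcal X}\times\mathcal H_k$, taking $C=\mathcal P(2^{\mathcal T})$. Averaging the extension over the $n!$ orderings of $X$ makes it invariant and leaves its values on codes unchanged. ∎

### A.2 Proof of the Remark on Other Losses

The update is now Eqn. 1 with $\nabla\ell(y_i-h^{(m)}(x_i))$ in place of $y_i-h^{(m)}(x_i)$. The encoder remains continuous and invariant. With $t=\eta/n$, one step sends a residual $e$ to $e-tK_X\nabla\ell(e)$, where $\nabla\ell$ acts row by row.

For two residuals $e,e'$, put $u=e-e'$ and $g=\nabla\ell(e)-\nabla\ell(e')$. Strong convexity gives $\langle u,g\rangle\ge\mu\|u\|^2$. Convexity and the $\beta$-Lipschitz gradient give $\|g\|^2\le\beta\langle u,g\rangle$ (Nesterov, 2004, Theorem 2.1.5). In the norm $\|u\|_X=\|K_X^{-1/2}u\|$, the assumption $t\beta\lambda_{\max}(K_X)\le1$ yields

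$$
\begin{aligned}
\|u-tK_Xg\|_X^2
&=\|u\|_X^2-2t\langle u,g\rangle+t^2\langle g,K_Xg\rangle\\
&\le\|u\|_X^2-t\langle u,g\rangle\\
&\le(1-\mu c_X)\|u\|_X^2 .
\end{aligned}
$$

Each step therefore multiplies the distance between residuals by at most $1-\mu c_X/2$ in this norm. The triangle inequality gives Eqn. 3 in the norm $\|\cdot\|_X$, with $\mu c_X/2$ in place of $c_X$. Returning to the Frobenius norm gives Eqn. 3 with $c_X$ replaced by

$$
\frac{\mu c_X}{2}\sqrt{\frac{\lambda_{\min}(K_X)}{\lambda_{\max}(K_X)}}.
$$

This is again a positive continuous function on $2^{\mathcal X}$, so the rest of Appendix A.1 applies unchanged. ∎
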